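# Tight Approximation and Running Time Guarantees for MAP-Elites

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) algorithms keep a good solution for each of many behaviors. Qian, Xue and Wang proved that the QD algorithm MAP-Elites maximizes a monotone function with submodularity ratio $\gamma$, under a size constraint $k$, to within $1-e^{-\gamma}$ in $O(n^2(\log n+k))$ expected time. We improve both the ratio and the time, for the same algorithm. If the function has curvature at most $\alpha$, MAP-Elites achieves the ratio $(1-e^{-\alpha\gamma})/\alpha$, which is strictly larger whenever $\alpha<1$. For fixed $\alpha$ and $\gamma$, it needs at most $(e+o(1))n^2\ln n$ expected time, whatever the budget. Both guarantees are tight in the worst case: any larger constant ratio can require $n^{\Omega(n)}$ expected time, and the leading constant $e$ cannot be lowered. We also show that the ratio of $(\mu+1)$-EA can be polynomially small with overwhelming probability, and we remove a factor of almost $m$ from the running time bound for set cover with $m$ elements.

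## 1 Introduction

QD algorithms are evolutionary algorithms (EAs) that return good solutions with many different behaviors. The best known one, MAP-Elites [Mouret and Clune, 2015], divides the behavior space into cells and lets solutions compete only inside a cell. It is often a good optimizer even when only its best solution matters.

Running time analysis has begun to explain this. Bossek and Sudholt [2023] showed that MAP-Elites reaches the ratio $1-1/e$ for monotone submodular maximization with a size constraint in $O(n^2(\log n+k))$ expected time. Qian, Xue and Wang [2024] extended this to the ratio $1-e^{-\gamma}$ for approximately submodular functions. They also proved the ratio $\ln m+1$ for set cover, and gave instances on which $(\mu+1)$-EA does worse.

These upper bounds follow the analysis of the multi-objective algorithm GSEMO [Friedrich et al., 2010; Friedrich and Neumann, 2015], which waits for one specific bit flip per greedy step. The resulting factor $k$ is still present in recent bounds [Wigney and Neumann, 2026]. Crawford [2021] avoided it for Pareto optimization by crediting the flip of any item of an optimal solution. This gives the ratio $(1-\epsilon)(1-e^{-\gamma})$ in expectation. Neumann and Witt [2023] obtained a speed-up by changing the parent selection.

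The greedy algorithm has a finer guarantee, $(1-e^{-\alpha\gamma})/\alpha$, where $\alpha$ is the curvature [Conforti and Cornuéjols, 1984; Bian et al., 2017]. The proofs use the fact that the greedy solutions are nested. An archive has no such structure, since the occupant of a cell can be replaced by an unrelated set at any time. We know of no corresponding guarantee for MAP-Elites or GSEMO.

In this paper, we prove that MAP-Elites achieves this ratio, in at most $(e+o(1))n^2\ln n$ expected time for fixed $\alpha$ and $\gamma$ (**Theorem 1**). For $k=\Theta(n)$, the earlier bound was cubic. We then show that the ratio is the best that MAP-Elites can guarantee in expected polynomial time (**Theorem 2**), and that every instance takes $en^2\ln(n/k)-O(n^2)$ expected time or more (**Theorem 3**). For every $\gamma<1$, the advantage over $(\mu+1)$-EA grows from a constant to a polynomial factor (**Theorem 4**). For set cover with polynomially bounded weights, the time drops from $O(mn(m+\log n))$ to $O(mn\log(mn))$ (**Theorem 5**).

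Section 2 describes the algorithms, Sections 3 and 4 treat the two problems, and Section 5 concludes.

## 2 Preliminaries

We identify $x\in\{0,1\}^n$, $n\ge2$, with a subset of an $n$-element set. We write $z^+=\max\{z,0\}$ and $H_i=\sum_{j=1}^i1/j$.

### 2.1 MAP-Elites Algorithm

MAP-Elites keeps an archive $M$ with one cell for each value of a behavior descriptor. It first samples $I$ solutions uniformly at random. In each later iteration, it mutates the occupant of a uniformly chosen non-empty cell. A new solution is stored if its cell is empty, or if it is strictly better than the occupant, which it then replaces.

### 2.2 $(\mu+1)$-EA

$(\mu+1)$-EA starts from $\mu$ random solutions. In each iteration, it mutates a uniformly chosen member. The offspring replaces a worst member if it is strictly better.

### 2.3 Algorithm Settings and Performance Measurement

We use the settings of Qian et al. [2024]. Mutation flips each bit independently with probability $1/n$, $I$ equals the number of cells, and the running time is the number of evaluations. Two estimates will be used throughout:

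- A given archive member is selected, and exactly one given bit is flipped, with probability at least $1/(en|M|)$.
- At least $d$ out of $h$ given bits flip with probability at most $(h/n)^d/d!$.

## 3 Monotone Approximately Submodular Maximization with a Size Constraint

Let $f:2^V\to\mathbb R$ be monotone, with $|V|=n$ and $f(\emptyset)=0$. Given $1\le k\le n$, the task is to maximize $f(x)$ subject to $|x|\le k$. We assume that the optimal value $\mathrm{OPT}$ is positive. The algorithms assign the fitness $-1$ to infeasible solutions, but $f$ below always denotes the original function. Write $\Delta(v\mid X)=f(X\cup\{v\})-f(X)$.

**Definition 1** (Submodularity Ratio and Curvature [Das and Kempe, 2011; Bian et al., 2017]). Let $\alpha,\gamma\in(0,1]$. The function $f$ has submodularity ratio at least $\gamma$ if, for all disjoint $X,S$ with $|X|<k$ and $|S|\le k$,
$$\sum_{v\in S}\Delta(v\mid X)\ge\gamma\,\big(f(X\cup S)-f(X)\big).\tag{1}$$
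It has curvature at most $\alpha$ if, for all $X\subseteq Y$ and $v\notin Y$,
$$\Delta(v\mid Y)\ge(1-\alpha)\,\Delta(v\mid X).\tag{2}$$
If both hold, we call $(f,k)$ an *$(\alpha,\gamma)$-instance*.

Eq. (1) holds for the parameter $\gamma_{\min}$ of Qian et al. [2024], and every monotone function satisfies Eq. (2) with $\alpha=1$. So no assumption has been added. Put
$$\rho=\frac{1-e^{-\alpha\gamma}}{\alpha}.$$
Then $1-e^{-\gamma}\le\rho\le\gamma$. Also $\rho\le1-\alpha/3$, because $e^{-\alpha}\ge1-\alpha+\alpha^2/3$. For example, $\gamma=1$ and $\alpha=1/2$ give $\rho\approx0.787$, compared with $1-1/e\approx0.632$.

### 3.1 Analysis of MAP-Elites

The behavior descriptor is $|x|$, so the cells are $0,\dots,n$.

**Theorem 1.** *On any $(\alpha,\gamma)$-instance and for any $\ell>0$, the expected time until MAP-Elites finds a feasible $x$ with $f(x)\ge\rho\cdot\mathrm{OPT}$ is at most*
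$$n+1+en(n+1)\big(H_n+\min\{k,K\}\big),\qquad K=2+\frac{\ln\frac{2k^2}{\alpha\gamma}+\frac{3\ell}{\alpha\gamma}\ln\frac5\alpha}{\ln(1+\ell)}.$$
*This is always $O(n^2(\log n+k))$. For fixed $\alpha$ and $\gamma$, taking $\ell=\ln n$ gives the bound*
$$en^2\ln n+O\!\left(\frac{n^2\log n}{\log\log n}\right).$$
*Requiring $|x|=k$ adds at most $en(n+1)(H_n-H_{n-k})$.*

The proof uses three lemmas. Scale $f$ so that $\mathrm{OPT}=k$. Let $W$ be the least concave majorant of $j\mapsto\max_{|x|=j}f(x)$ on $\{0,\dots,k\}$, and let $w_j=W(j)-W(j-1)$. Then $w_1\ge\dots\ge w_k\ge0$ and $\sum_jw_j=k$. If $j=k$ or $w_j>w_{j+1}$, the majorant touches the function, so some set of size $j$ has value $W(j)$. For a threshold $r>0$, define
$$\psi(w,r)=\min\Big\{w,\frac{(w-r)^+}{\alpha}\Big\},\qquad\varphi(r)=\sum_{j=1}^k\psi(w_j,r).$$

The first lemma takes the place of nestedness. It bounds the gains available at a solution in terms of its objective value alone, so the bound does not depend on how the solution arose.

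**Lemma 1.** *For every $x$ with $|x|<k$ and every $r>0$,*
$$\sum_{v\notin x}\big(\Delta(v\mid x)-\gamma r\big)^+\ge\alpha\gamma\,\big(\varphi(r)-f(x)\big).$$

*Proof.* Let $j$ be the number of indices $i$ with $w_i>r$. If $j=0$, then $\varphi(r)=0$ and the claim is trivial. Otherwise, there is a set $P$ with $|P|=j$ and $f(P)=W(j)$. Let $A=x\cap P$ and $a=|A|$.

Insert the items of $x\setminus P$ one by one into both $A$ and $P$. By Eq. (2),
$$f(x\cup P)-f(P)\ge(1-\alpha)\big(f(x)-f(A)\big).$$
Since $f(A)\le W(a)$, this gives $f(x\cup P)-f(x)\ge W(j)-(1-\alpha)W(a)-\alpha f(x)$. Applying Eq. (1) to $S=P\setminus x$, we obtain
$$\sum_{v\in P\setminus x}\big(\Delta(v\mid x)-\gamma r\big)\ge\alpha\gamma\Big(\sum_{i\le a}w_i+\sum_{a<i\le j}\frac{w_i-r}{\alpha}-f(x)\Big).$$
The $i$-th summand on the right is at least $\psi(w_i,r)$, and $\psi(w_i,r)=0$ for $i>j$. ∎

Let $R=1/(1-\rho)$, so that $1<R\le3/\alpha$. For $0<r\le R$, define the *surplus*
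$$\sigma(x,r)=\frac{f(x)}r-\gamma|x|-\int_r^R\frac{\varphi(s)}{s^2}\,ds.$$
For $v\notin x$, it satisfies
$$\frac{\partial\sigma}{\partial r}=\frac{\varphi(r)-f(x)}{r^2},\qquad\sigma(x\cup\{v\},r)-\sigma(x,r)=\frac{\Delta(v\mid x)-\gamma r}{r}.\tag{3}$$
The second lemma shows that a solution with non-negative surplus either meets the target or has room for another item.

**Lemma 2.** *Suppose $f(x)<\rho k$. Then*

*(a) $\sigma(x,r)<\gamma(k-|x|)$ for all $r\in(0,R]$;*

*(b) $\sigma(x,r)<-k$ for all $r\le1/(4R^2)$.*

*Proof.* For (a), it suffices to show that
$$\frac{\rho k}{r}-\int_r^R\frac{\varphi(s)}{s^2}\,ds\le\gamma k.\tag{4}$$
For $r\ge1$, this follows from $\rho\le\gamma$. Let $r<1$ and $J(w)=\int_r^R\psi(w,s)s^{-2}ds$. The derivative of $\psi(u,s)$ in $u$ is $0$ for $s>u$, is $1/\alpha$ for $(1-\alpha)u<s<u$, and is $1$ for $s<(1-\alpha)u$. Hence:

- if $u\le r$, then $J'(u)=0$;
- if $r<u\le R$ and $(1-\alpha)u\le r$, then $J'(u)=(1/r-1/u)/\alpha$;
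- if $r<u\le R$ and $(1-\alpha)u>r$, then $J'(u)=1/r$;
- if $u>R$, then $J'(u)\ge1/r-1/R\ge\rho/r$.

As $1-\alpha\rho=e^{-\alpha\gamma}$, every $u>r$ satisfies $\rho/r-J'(u)\le(1/u-e^{-\alpha\gamma}/r)^+/\alpha$. Integrating from $J(0)=0$, we get for all $w\ge0$
$$\frac{\rho w}r-J(w)\le\rho+\frac1\alpha\int_r^{re^{\alpha\gamma}}\Big(\frac1u-\frac{e^{-\alpha\gamma}}r\Big)du=\rho+(\gamma-\rho)=\gamma.$$
Summing over $w=w_1,\dots,w_k$ proves Eq. (4).

For (b), note that $\varphi(s)\ge\sum_j(w_j-s)^+\ge k(1-s)^+$. Using $\ln y\le2\sqrt y-2$, we have
$$\frac{\sigma(x,r)}k<\frac\rho r-\int_r^1\frac{1-s}{s^2}\,ds=1+\ln\frac1r-\frac1{Rr}\le\frac2{\sqrt r}-\frac1{Rr}-1\le-1.\qquad∎$$

The third lemma is an additive drift argument [He and Yao, 2001] on a logarithmic scale. Like Crawford [2021], we credit many bit flips at once. Only their total gain matters, however unevenly it is distributed.

**Lemma 3.** *Let $0<a\le b$, let $(Z_t)$ be non-decreasing with $Z_0\ge a$, and let $T$ be a stopping time. Suppose that, given the history at any time $t<T$, we have $Z_t\le b$, and there are disjoint events $E_v$ and numbers $\delta_v\ge0$ such that*

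- *each $E_v$ has probability at least $p$ and implies $Z_{t+1}\ge(1+\delta_v)Z_t$;*
- *$\sum_v\delta_v\ge\ell$.*

*Then $E[T]\le\frac1p\Big(1+\frac{\ln(b/a)}{\ln(1+\ell)}\Big)$.*

*Proof.* For $t<T$, let $D_t=\min\{\ln(Z_{t+1}/Z_t),\ln(1+\ell)\}$. The map $\delta\mapsto\ln(1+\min\{\delta,\ell\})$ is concave and vanishes at $0$, so it is subadditive. The conditional expectation of $D_t$ is therefore at least $p\ln(1+\ell)$. For every $N$, bounding the last term separately gives $\sum_{t<\min\{T,N\}}D_t\le\ln(b/a)+\ln(1+\ell)$. Take expectations and let $N\to\infty$. ∎

**Proof of Theorem 1.** Let $p=1/(en(n+1))$. Initialization costs $n+1$ evaluations. The least occupied cell $i$ never increases, and it decreases with probability at least $ip$. So the empty set is found within $H_n/p$ expected iterations. We bound the remaining time in two ways. In both, we assume that the target has not yet been reached, so Lemma 2 applies to every feasible member of $M$.

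*The bound $k/p$.* Call a feasible $x$ *good* if $\sigma(x,r)\ge0$ for some $r\in(0,R]$. The empty set is good, with $r=R$. A cell with a good occupant always keeps one, because $\sigma$ increases with $f(x)$.

Let $x$ be the largest good member of $M$. By Lemma 2, $|x|<k$, and there is a least $r$ with $\sigma(x,r)\ge0$. For every $r'<r$, the derivative in Eq. (3) is positive at some $s\in(r',r)$. Lemma 1 then gives an item with gain above $\gamma s>\gamma r'$. Letting $r'\to r$, we find an item $v$ with $\Delta(v\mid x)\ge\gamma r$. By Eq. (3), $x\cup\{v\}$ is good. Thus the largest size of a good member grows with probability at least $p$, and it can grow at most $k$ times.

*The bound $K/p$.* Let $\lambda=\ell/(\alpha\gamma)$ and
$$Z=\sup\big\{\sigma(x,r)\,(R/r)^\lambda:\ x\in M,\ |x|\le k,\ 0<r\le R\big\}.$$
This potential never decreases.

We first make $Z$ positive. Let $j$ be the number of indices $i$ with $w_i=w_1$. Some set of size $j$ has value $jw_1$, so Eq. (1) gives an item $v$ with $f(\{v\})\ge\gamma w_1$. The solution $\{v\}$ is generated within $1/p$ expected iterations. Put $u=\alpha\gamma/k$ and $r_0=w_1/(1+u)$. If $r_0\ge R$, then $\sigma(\{v\},R)\ge\gamma u$. Otherwise, $\varphi(s)\le k(w_1-s)^+/\alpha$ yields
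$$\sigma(\{v\},r_0)\ge\gamma u-\frac k\alpha\big(u-\ln(1+u)\big)\ge\gamma u-\frac{ku^2}{2\alpha}=\frac{\gamma u}2.$$
From then on, $Z\ge a:=\alpha\gamma^2/(2k)$.

By Lemma 2, the supremum is now attained at a pair $(x,r)$ with $|x|<k$ and $r>1/(4R^2)$, and
$$Z\le\gamma k\,(4R^3)^\lambda\le b:=\gamma k\,(5/\alpha)^{3\lambda}.$$
At this pair, the left derivative of $\sigma(x,r)r^{-\lambda}$ in $r$ is non-negative, also when $r=R$. By Eq. (3), this means that
$$\varphi(r)-f(x)\ge\lambda r\,\sigma(x,r).\tag{5}$$

For $v\notin x$, let $E_v$ be the event that $x$ is selected and only $v$ is flipped. After $E_v$, cell $|x|+1$ holds a feasible solution of value at least $f(x\cup\{v\})$. So $Z$ grows by a factor of at least $1+\delta_v$, where
$$\delta_v=\frac{(\Delta(v\mid x)-\gamma r)^+}{r\,\sigma(x,r)}.$$
Lemma 1 and Eq. (5) give $\sum_v\delta_v\ge\alpha\gamma\lambda=\ell$. By Lemma 3, the target is reached after at most $(K-1)/p$ further iterations in expectation.

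Finally, let $i<k$ be the highest cell that meets the target. Adding any of the $n-i$ missing items makes cell $i+1$ meet it too. Summing $1/((n-i)p)$ over $i<k$ proves the last claim. ∎

The argument also applies to GSEMO, which maximizes the fitness and $-|x|$ and keeps one solution for each non-dominated objective vector.

**Corollary 1.** *For fixed $\alpha$ and $\gamma$, GSEMO achieves the ratio $\rho$ in $O(nk\log n)$ expected time.*

*Proof.* The population has at most $k+1$ members. Discarding a weakly dominated solution neither increases the least size nor decreases $Z$. So the bounds $H_n/p$ and $K/p$ hold with $p=1/(en(k+1))$. ∎

### 3.2 Tightness of the Analysis

We begin with the ratio. The next instance is a perturbed version of the worst cases for the greedy algorithm [Conforti and Cornuéjols, 1984; Bian et al., 2017].

**Example 1.** Fix $\alpha,\gamma\in(0,1]$ and $0<\epsilon<1-\rho$. Let $B=\lceil2/\epsilon\rceil$, let $k$ be a multiple of $B$, and let $n=5k$. The ground set consists of two sets $O$ and $G$ of size $k$, and $3k$ dummy items. Divide $G$ into $B$ equal blocks. Each item of block $b\in\{0,\dots,B-1\}$ has weight $(\gamma e^{-\alpha\gamma b/B}+1/B)/k$. For a solution $x$, let $y$ be the weight of $x\cap G$, let $s=|x\cap O|/k$, and let $u=\gamma s+(1-\gamma)s^2$. Define
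$$f(x)=y+u-\alpha yu.$$

As in the lower bounds of Qian et al. [2024], we exhibit a trap that is much more likely to be entered than left. Here the trap has to span all feasible cells.

**Theorem 2.** *Example 1 is an $(\alpha,\gamma)$-instance on which MAP-Elites needs $n^{\Omega(n)}$ expected time to achieve a ratio larger than $\rho+\epsilon$.*

*Proof.* Let $y_i$ be the total weight of the $i$ heaviest items of $G$. Comparison with the integral of $\gamma e^{-\alpha\gamma t}$ gives
$$1-\alpha y_i\le e^{-\alpha\gamma i/k},\qquad y_k\le\rho+2/B\le\rho+\epsilon<1.$$
Also $\mathrm{OPT}\ge f(O)=1$.

The gain of an item of $G$ is its weight times $1-\alpha u$. The gain of an item of $O$ is the increment of $u$ times $1-\alpha y$. Both factors lie in $[1-\alpha,1]$, and the increments of $u$ are non-decreasing. So $f$ is monotone and satisfies Eq. (2).

If adding a set raises $y$ by $y'$ and $u$ by $u'$, then $f$ rises by at most $y'(1-\alpha u)+u'(1-\alpha y)$. For $t$ new items of $O$, we have $u'\le\frac tk(1+2(1-\gamma)s)$. Their individual increments of $u$ sum to at least $\frac tk(\gamma+2(1-\gamma)s)\ge\gamma u'$. This proves Eq. (1).

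Next, let $|x|=i\le k$ and $a=|x\cap O|\le k/(2B)$. Since $y\le y_{i-a}$,
$$f(x)\le y_{i-a}+\frac ak\Big(\gamma e^{-\alpha\gamma(i-a)/k}+\frac ak\Big)\le y_{i-a}+\frac ak\Big(\gamma e^{-\alpha\gamma i/k}+\frac{2a}k\Big)\le y_i.\tag{6}$$

Call a solution of size $i\le2k$ a *decoy* if it avoids $O$ and has weight $y_{\min\{i,k\}}$. With probability $(1-o(1))2^{-n}$, the first initial solution is $G$ and all the others have more than $2k$ items.

Suppose that the occupied cells among $0,\dots,2k$ form an interval $[i,j]$ containing $k$, and all hold decoys. Call an iteration *decisive* if its offspring falls into an empty cell in $\{0,\dots,2k\}$, or if at least $k/(2B)$ bits flip. By Eq. (6) and strict replacement, the other iterations neither change these cells nor generate a feasible value above $y_k$.

For each $d\ge1$, at most three occupied cells are at distance $d$ from the set of empty cells in $\{0,\dots,2k\}$. So, for large $n$, an iteration is decisive with probability at most
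$$\frac1{|M|}\Big(3\sum_{d\ge1}\frac1{d!}+\frac{n+1}{\lceil k/(2B)\rceil!}\Big)\le\frac6{|M|}.$$

If $i>0$, deleting a lightest item from the occupant of cell $i$ extends the interval by a decoy. There are $1+((i-1)\bmod(k/B))$ such items. If $i=0$ and $j<2k$, adding any of at least $k$ dummy items to the occupant of cell $j$ does the same. When there are $c$ such choices, the next decisive iteration makes one of them with probability at least $c/(6en)$. Hence all cells $0,\dots,2k$ are filled with decoys with probability at least
$$\frac{((k/B)!)^B\,k^k}{(6en)^{2k}}=e^{-O(n)}.$$

After that, an iteration is decisive with probability at most $1/\lceil k/(2B)\rceil!=n^{-\Omega(n)}$. The expected time is therefore at least $e^{-O(n)}n^{\Omega(n)}=n^{\Omega(n)}$. ∎

We turn to the running time. Bossek and Sudholt [2023] proved that filling all cells on OneMax takes $\Theta(n^2\log n)$ expected time. To obtain the leading constant, we show that empty cells speed up the search only by a lower-order term.

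**Theorem 3.** *For every objective function and every $k\ge1$, the expected time until MAP-Elites finds a solution with $|x|\le k$ is at least $en^2\ln(n/k)-O(n^2)$, where the implied constant is absolute.*

*Proof.* Let $M_t$ be the archive $t$ iterations after initialization. Let $J_t$ be its least occupied cell, and let $N_t=n+1-|M_t|$ be the number of empty cells, so $J_t\le N_t$. We claim that
$$E\Big[\sum_{t\ge0}\frac{N_t}{|M_t|}\Big]\le2en^2.\tag{7}$$

Consider an initially empty cell $j$ with an occupied cell above it. While $j$ is empty and the nearest occupied cell above it is $i$, an iteration fills cell $i-1$ with probability at least $i/(en|M_t|)$. This can happen only once, so the expected sum of $1/|M_t|$ over these iterations is at most $en/i$. Thus cell $j$ contributes at most $en(H_n-H_j)$ to Eq. (7). Any other initially empty cell has an occupied cell below it, and by symmetry contributes at most $en(H_n-H_{n-j})$. Since $\sum_{j=0}^n(H_n-H_j)=n$, the claim follows.

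Let $\Phi_t=(H_{J_t}-H_k)^+$, and suppose $J_t=i>k$. Let $q_{h,j}$ be the probability that a parent of size $h$ has an offspring of size below $j$. The expected decrease of $\Phi_t$ is at most
$$\frac1{|M_t|}\sum_{1\le j\le i\le h\le n}\frac{q_{h,j}}j.$$

Group the terms by $d=h-j+1$. For $d=1$, the only pair is $h=j=i$. Either a single 1-bit flips and nothing else does, or at least two 1-bits flip. So
$$\frac{q_{i,i}}i\le\frac1n\Big(1-\frac1n\Big)^{n-1}+\frac i{2n^2}\le\frac1{en}+\frac{3i}{2n^2}.$$
For $d\ge2$, there are at most $d$ pairs. Each has $h\le jd$, so $q_{h,j}/j\le(h/n)^d/(j\,d!)\le id^2/(n^2d!)$. Since $\sum_{d\ge2}d^3/d!=5e-1$, the expected decrease is at most
$$\frac1{|M_t|}\Big(\frac1{en}+\frac{15i}{n^2}\Big)\le\frac1{en(n+1)}+\frac{16N_t}{n^2|M_t|}.$$
The last step uses $i\le N_t$ and $(n+1)/|M_t|=1+N_t/|M_t|$.

Sum up to the first time $T$ with $J_T\le k$. Eq. (7) gives $E[\Phi_0]\le E[T]/(en(n+1))+32e$. By Hoeffding's inequality, $J_0\ge n/4$ with probability at least $1-(n+1)e^{-n/8}$. Hence $E[\Phi_0]\ge\ln(n/k)-O(1)$, which proves the theorem. ∎

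For fixed $\alpha$ and $\gamma$, the expected time to reach the ratio $\rho$ is thus $(e\pm o(1))n^2\ln n$ on every instance with $k=n^{o(1)}$. It is $\Theta(n^2\log n)$ on every instance with $k\le n^{1-\Omega(1)}$. With an arbitrarily small loss in the ratio, the leading term is determined for all $k=o(n)$.

**Corollary 2.** *Fix $\alpha$, $\gamma$ and $\epsilon\in(0,1)$. On every $(\alpha,\gamma)$-instance, the expected time of MAP-Elites to achieve the ratio $(1-\epsilon)\rho$ is $en^2\ln(n/k)\pm O(n^2)$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, let $\rho'=(1-e^{-\alpha\gamma(1-\epsilon)})/\alpha$, which is at least $(1-\epsilon)\rho$ by concavity. Use $R=1/(1-\rho')$, and add $\epsilon\gamma k$ to $\sigma$. The proof of Eq. (4) now gives that inequality with $\rho'$ on the left and $(1-\epsilon)\gamma k$ on the right. So Lemma 2(a) holds for the target $\rho'k$, and $\sigma$ is still negative for $r\le1/(4R^2)$.

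A solution with at most $\epsilon k/2$ items appears within $en(n+1)(1+\ln(2n/(\epsilon k)))$ expected iterations, and it gives $Z\ge\epsilon\gamma k/2$. Apply Lemma 3 as in Theorem 1, with $\ell=1$. Now $b/a=O(1)$, so $O(n^2)$ further iterations suffice in expectation. ∎

### 3.3 Analysis of $(\mu+1)$-EA

Qian et al. [2024] showed that $(\mu+1)$-EA can need exponential expected time to exceed a ratio of about $1/2$. For $\gamma<1$, its ratio can tend to zero, with overwhelming probability and even from a feasible start.

**Example 2.** Fix $\gamma,\delta\in(0,1)$. Let $k=\lfloor\sqrt n\rfloor$, $D=k^\delta$ and $\tau=(D/k)^{1-\gamma}$. Choose a set $O$ of $k$ items, put $d(x)=(k-|x\setminus O|)^+$, and define
$$f(x)=|x\cap O|/k+\tau\big(1-(d(x)/k)^\gamma\big).$$

**Theorem 4.** *Example 2 is a $(1,\gamma)$-instance. Let $\mu$ be polynomial in $n$. With probability $1-O(e^{-D})$, $(\mu+1)$-EA does not exceed the ratio $\tau=k^{-(1-\gamma)(1-\delta)}$ within $e^D$ iterations. This holds whether its initial solutions are uniform in $\{0,1\}^n$ or uniform among the sets of size $k$.*

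*Proof.* The function is monotone, its first term is additive, and $\mathrm{OPT}\ge f(O)=1$. The second term satisfies Eq. (1), because for $d\ge1$ and $t\ge0$,
$$d^\gamma-(d-1)^\gamma\ge\gamma d^{\gamma-1},\qquad d^\gamma-((d-t)^+)^\gamma\le td^{\gamma-1}.$$

Except with probability $e^D/\lceil D/4\rceil!=O(e^{-D})$, each of the first $e^D$ mutations flips fewer than $D/4$ bits. Assume this.

Under the first initialization, all initial solutions have at least $n/4$ items with probability $1-O(e^{-D})$. Every offspring is then infeasible and is rejected.

For the second initialization, write $s=d(x)/D$. A feasible $x$ has $|x\cap O|\le d(x)$, so
$$-s^\gamma\le\frac kD\big(f(x)-\tau\big)\le s-s^\gamma.$$
Choose a constant $s_0\in(0,1/4)$ with $s_0^\gamma<\min_{s\in[1/4,1/2]}(s^\gamma-s)$. A random set of size $k$ has $d(x)=|x\cap O|\ge j$ with probability at most $(k^2/n)^j/j!\le1/j!$. So all initial solutions have $s\le s_0$ with probability $1-O(e^{-D})$.

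The least fitness in the population never decreases. Hence no infeasible offspring, and no offspring with $s\in[1/4,1/2]$, is accepted. By induction, all members have $s<1/4$ and all offspring have $s<1/2$. The feasible ones among them satisfy $f(x)\le\tau$. ∎

## 4 Set Cover

We are given sets $S_1,\dots,S_n$ with positive weights $w_1,\dots,w_n$, whose union has $m\ge2$ elements. The task is to cover all elements with the least total weight $w(x)$. As in Qian et al. [2024], the descriptor is the number of covered elements, and the lighter solution wins within a cell.

Their bound for the ratio $\ln m+1$ is $O(mn(m+\log n+\log(w_{\max}/w_{\min})))$. Let $d=\max\{2,\max_j|S_j|\}$. Yu, Yao and Zhou [2012] obtained the ratio $H_d$ in $O(m^2n)$ time for a closely related algorithm started from the empty set. Lemma 3 removes the quadratic dependence on $m$. Following Chvátal [1979], we compare with the least weight $\mathrm{LP}\le\mathrm{OPT}$ of a fractional cover.

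**Theorem 5.** *MAP-Elites finds a cover of weight at most $(\ln d+1)\cdot\mathrm{LP}$ in expected time*
$$O\big(mn\,(\log(mn)+\min\{n,\log(w_{\max}/w_{\min})\})\big).$$

*Proof.* Let $p=1/(en(m+1))$. We first wait for the empty set. As observed by Qian et al. [2024], the least weight $X$ in the archive never increases, and single deletions lower it by at least $pX$ in expectation. So $X$ spends at most $2/p$ expected iterations in any interval $[c/2,c]$.

The positive values of $X$ are covered by $O(\log(nw_{\max}/w_{\min}))$ such intervals. They are also covered by $n$ such intervals. To see this, sort the weights increasingly, let $C_i$ be the prefix sums, and take the least $i$ with $X\le C_i$. Then $X>C_{i-1}$, so the solution contains a set of index at least $i$. Thus $X\ge\max\{C_{i-1},w_i\}\ge C_i/2$. This phase therefore fits within the stated bound.

Now scale the weights so that $\mathrm{LP}=1$. Let $z\in[0,1]^n$ be an optimal fractional cover, let $\beta=\ln d+1$, and let $u(x)$ be the number of uncovered elements. Define
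$$\sigma(x,r)=\beta-w(x)-r\,u(x)-\sum_{j=1}^nz_j\sum_{i=1}^d\Big(\frac{w_j}{i-1/8}-r\Big)^+,\qquad Z=\sup_{x\in M,\ r>0}r\,\sigma(x,r).$$
The potential $Z$ never decreases. We have $8/7+8/15<1+\ln2-1/60$, and $1/(i-1/8)\le\ln(i/(i-1))$ for $i\ge3$. So the double sum is at most $\beta-1/60$. The empty set with $r=1/(120m)$ then gives $Z\ge1/(120^2m)$.

Until the target is reached, $\sigma(x,r)>0$ implies $u(x)\ge1$, and hence $r<\beta$. Thus $Z\le\beta^2$, and the supremum is attained at some pair $(x,r)$. Let $N_j$ be the number of $i\le d$ with $w_j/(i-1/8)>r$. The right derivative of $r\sigma(x,r)$ in $r$ is non-positive, which means
$$r\Big(u(x)-\sum_jz_jN_j\Big)\ge\sigma(x,r).$$

Let $u_j$ be the number of elements of $S_j$ that $x$ leaves uncovered. If $u_j>N_j$, then $N_j<d$, so $w_j\le r(N_j+7/8)$ and $ru_j-w_j\ge r(u_j-N_j)/8$. Since $\sum_jz_ju_j\ge u(x)$,
$$\sum_j(ru_j-w_j)^+\ge\frac r8\sum_jz_j(u_j-N_j)\ge\frac{\sigma(x,r)}8.$$
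Adding a set $S_j$ to $x$ changes $\sigma$ by $ru_j-w_j$. So Lemma 3 applies with $\ell=1/8$, and $O(mn\log m)$ further iterations suffice in expectation. ∎

The bound is tight for $m=n$ disjoint singletons of unit weight. There the descriptor is $|x|$ and the only cover is $1^n$. Theorem 3, with zeros and ones exchanged, gives $\Omega(n^2\log n)$.

## 5 Conclusion and Discussion

The best ratio that MAP-Elites guarantees in expected polynomial time on $(\alpha,\gamma)$-instances is $(1-e^{-\alpha\gamma})/\alpha$. For fixed $\alpha$ and $\gamma$, the worst-case expected time to reach it is $(e\pm o(1))n^2\ln n$. The archive need not preserve a chain of greedy solutions, because the value of an occupant already bounds from below the progress available from it.

Two questions remain. First, for $k=n^{1-o(1)}$, our bounds on the time to reach the exact ratio do not match. Second, for $\gamma=1$, a specialized algorithm attains the ratio $1-\alpha/e-\epsilon$ [Sviridenko et al., 2017], which exceeds $\rho$ when $\alpha<1$ and $\epsilon$ is small. Theorem 2 rules this out for MAP-Elites in expected polynomial time, but its trap is entered only rarely. Typical runs, or a richer behavior descriptor, may do better.
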